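\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Derivation of the Optimal Nested Test Plan for Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantitative group testing, $d$ defective items among $n$ are to be found by tests that count the defectives in a chosen group. For known $d$ and nested test plans, Aigner and Schughart determined the least worst-case number of tests. Wang, Zhao and Chuah combined that result with a concavity analysis to find the smallest optimal size of the first test, which specifies an optimal nested plan. We give a short proof of their theorem that assumes neither ingredient. The upper bound comes from cutting the population into blocks and bisecting them. The matching lower bound comes from arranging the integers below $n$ in rows by their odd parts and letting an adversary choose the $d$ longest rows.
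\end{abstract}

\begin{IEEEkeywords}
Group testing, coin weighing, nested test plan, adversary argument.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\subsection{Classic and Quantitative Group Testing}

Group testing asks how few tests on groups of items suffice to find the defective members of a population. In the classic model, which goes back to Dorfman~\cite{Dorfman}, a test reports only whether a defective is present. In the quantitative model, also studied as coin weighing with a spring scale, it reports how many are present. Both models are treated in~\cite{DH}.

We consider the quantitative model with a known number $d$ of defectives among $n$ items, and we count tests in the worst case. Plans are adaptive and \emph{nested}, so that each test splits one of the parts created by the earlier tests. Aigner and Schughart~\cite{AS85} found the optimal number $N(n,d)$ of tests in this class. Wang, Zhao and Chuah~\cite[Theorem~1]{WZC} then found the smallest size $M(n,d)$ of an optimal first test. Applied recursively, their formula gives an optimal nested plan.

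\subsection{Main Results}

This paper gives a simpler proof of the formula for $M(n,d)$, for all $1\le d\le n-1$. The proof in~\cite{WZC} takes the value of $N(n,d)$ from~\cite{AS85}. It then establishes strict monotonicity and concavity properties of $N(n,d)$ in $d$, in order to locate the worst outcome of the proposed first test.

We observe that this outcome need not be located. The proposed size is that of the leftover block when the population is cut into blocks of size $2^l$, for a suitable $l$. Testing the blocks and then bisecting them takes at most $N(n,d)$ tests whatever the outcomes, and this plan may begin with the leftover block.

We also prove the value of $N(n,d)$, by one counting inequality and one short induction. No earlier result is assumed.

\subsection{Discussion of Related Work}

\subsubsection{Nested and Unrestricted Plans}
The closest work is~\cite{WZC}, which contains the only earlier proof of the formula for $M(n,d)$ known to us. We keep its notation, its recursion, and its argument that a smaller first test fails on the outcome zero. We know~\cite{AS85} only through the account in~\cite{WZC}, and so make no claim about the methods used there. Karimi \emph{et al.}~\cite{Karimi} study the average case for coins of total weight two, and quote~\cite{WZC} for the nested worst case. Plans without the nesting restriction pose a different problem; see~\cite{B09}, and~\cite{Karp} for recent work on $d=2$.

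\subsubsection{Origins of the Tools}
Testing groups whose size is a power of two near $n/d$, and then bisecting, is the idea of Hwang's generalized binary splitting~\cite{Hwang}. Sorting integers by their odd parts is familiar from a pigeonhole problem associated with Erd\H{o}s~\cite{AZ}. Property [T1] below is an instance of the standard threshold bound for the sum of the $d$ largest numbers in a list~\cite{OT}. With suitable tie-breaking, our adversary divides the defectives by the Sainte-Lagu\"e, or Webster, apportionment rule~\cite{BY}.

\section{Problem Formulation}
\label{sec:formulation}

In the problem $(n,d)$, exactly $d$ of $n$ items are defective, and both numbers are known. A test returns the number of defectives in a chosen group. An adaptive plan selects each group from the earlier outcomes and stops when the defective set is determined.

\begin{definition}
An adaptive plan is \emph{nested} if, for any two of its tests in the same run, the later group is contained in the earlier group or is disjoint from it.
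\end{definition}

The tests made so far cut the population into \emph{cells}, two items sharing a cell if no test has separated them. A plan is nested exactly when every test lies within a current cell. The number of defectives in each cell is then always known.

Let $N(n,d)$ be the least worst-case number of tests of a nested plan, so that $N(n,0)=N(n,n)=0$. Suppose that $0<d<n$. A first test of size $m$ with outcome $d_1$ leaves the separate problems $(m,d_1)$ and $(n-m,d-d_1)$. The best nested plan with this first test therefore takes $1+\phi(m;n,d)$ tests in the worst case, where
\[
\phi(m;n,d)=\max_{d_1}\{N(m,d_1)+N(n-m,d-d_1)\}.
\]
The maximum is over the \emph{feasible} outcomes, those with $0\le d_1\le m$ and $0\le d-d_1\le n-m$. Hence
\begin{equation}\label{eq:rec}
N(n,d)=1+\min_{1\le m<n}\phi(m;n,d).
\end{equation}
This is the starting point of~\cite{WZC} as well; the Appendix records the routine justification.

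Let $M(n,d)$ be the smallest minimizer in~\eqref{eq:rec}. Since $\phi(m;n,d)=\phi(n-m;n,d)$, restricting to $m\le n/2$, as in~\cite{WZC}, changes neither $N$ nor $M$.

\section{The Optimal Nested Test Plan}
\label{sec:plan}

\subsection{The Value of $N(n,d)$}

For $1\le d\le n/2$, put
\begin{gather*}
l=\lceil\log_2(n/d)\rceil-1,\qquad k=\lceil n/2^l\rceil-d,\\
x=n-2^l(d+k-1).
\end{gather*}
The integers $l$ and $k$ are the frame and segment indexes of~\cite{WZC}. These definitions give $l\ge0$, $k\ge1$, and
\begin{equation}\label{eq:range}
2^ld<n\le2^{l+1}d,\qquad 1\le x\le2^l.
\end{equation}

\begin{lemma}[Aigner and Schughart, in the form given in~\cite{WZC}]\label{lem:N}
For $1\le d\le n/2$,
\begin{equation}\label{eq:N}
N(n,d)=(l+1)d+k-1.
\end{equation}
\end{lemma}

\subsection{The Optimal First Test}

\begin{theorem}[Wang, Zhao and Chuah]\label{thm:main}
For $1\le d\le n/2$,
\[
M(n,d)=n-2^l(d+k-1).
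\]
For $n/2<d<n$, $M(n,d)=M(n,n-d)$.
\end{theorem}

By~\eqref{eq:rec}, an optimal nested plan is obtained by testing $M(n,d)$ items and applying the same rule to each cell that remains unresolved. Both statements are proved in the next section.

\section{A Table of Integers and Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Properties of the Table}

For $n\ge1$, let $T_n$ be the left-justified table with one row for each odd number $u=1,3,5,\ldots$ not exceeding $n$. That row lists those of
\[
u,\ 2u,\ 4u,\ \ldots
\]
that are \emph{less than} $n$. The table has $\lceil n/2\rceil$ rows of nonincreasing length, the last being empty when $n$ is odd. Each of $1,\ldots,n-1$ appears exactly once. For $0\le d\le\lceil n/2\rceil$, let $S(n,d)$ be the number of entries in the first $d$ rows. Table~\ref{tab:T} gives an example.

\begin{table}[t]
\centering
\caption{The table $T_{11}$, with $S(11,2)=6$. The lines illustrate equality in [T1] for $d=j=2$.}
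\label{tab:T}
\begin{tabular}{cc|cc}
1&2&4&8\\
3&6&&\\
\hline
5&10&&\\
7&&&\\
9&&&\\
\multicolumn{2}{c|}{(empty)}&&
\end{tabular}
\end{table}

\medskip
\emph{Properties:} Let $n\ge1$ and $0\le d\le\lceil n/2\rceil$.

\smallskip\noindent
[T1] For every integer $j\ge0$,
\[
S(n,d)\le jd+\lceil n/2^j\rceil-1.
\]
Equality holds if each of the first $d$ rows has length at least $j$ and every other row has length at most $j$.

\smallskip\noindent
[T2] $N(n,d)\ge S(n,d)$.
\medskip

\begin{IEEEproof}[Proof of {[T1]}]
The first $d$ rows have at most $jd$ entries in the first $j$ columns. The entries of $T_n$ beyond these columns are the positive multiples of $2^j$ below $n$, and there are $\lceil n/2^j\rceil-1$ of them. Under the stated condition, the first $d$ rows fill all $jd$ places and contain all these multiples.
\end{IEEEproof}

\begin{IEEEproof}[Proof of {[T2]}]
We use induction on $n$. If $n=1$ or $d=0$, then $S(n,d)=0$. Otherwise $0<d<n$; let $m$ attain the minimum in~\eqref{eq:rec}.

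The tables $T_m$ and $T_{n-m}$ together have at least $\lceil n/2\rceil\ge d$ rows. Choose the $d$ longest, preferring earlier rows within a table in case of ties. These are the first $d_1$ rows of $T_m$ and the first $d_2$ rows of $T_{n-m}$, where
\[
d_1+d_2=d,\quad d_1\le\Big\lceil\frac m2\Big\rceil,\quad d_2\le\Big\lceil\frac{n-m}2\Big\rceil.
\]
Thus $d_1$ is a feasible outcome, and the induction hypothesis applies to both parts.

Let $j$ be the length of the shortest chosen row. Chosen rows have length at least $j$ and the others have length at most $j$. So [T1] is an equality for both $(m,d_1)$ and $(n-m,d_2)$, with the same $j$. Therefore
\begin{align*}
N(n,d)&\ge1+S(m,d_1)+S(n-m,d_2)\\
&=jd+\Big\lceil\frac m{2^j}\Big\rceil+\Big\lceil\frac{n-m}{2^j}\Big\rceil-1\\
&\ge jd+\Big\lceil\frac n{2^j}\Big\rceil-1\\
&\ge S(n,d),
\end{align*}
where the last step is [T1] for $(n,d)$.
\end{IEEEproof}

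\subsection{Proof of Lemma~\ref{lem:N}}
\label{ssec:value}

\emph{Lower bound.} By~\eqref{eq:range},
\[
(2d-1)2^{l-1}<n<(2d+1)2^l.
\]
Hence the first $d$ rows of $T_n$ have length at least $l$, and the others have length at most $l$. By [T2] and the equality case of [T1],
\begin{equation}\label{eq:lower}
\begin{split}
N(n,d)\ge S(n,d)&=ld+\lceil n/2^l\rceil-1\\
&=(l+1)d+k-1.
\end{split}
\end{equation}

\emph{Upper bound.} Consider the following \emph{block plan}. Divide the items into one block of size $x$ and $d+k-1\ge1$ further blocks of size $2^l$. Beginning with the block of size $x$, test every block but the last. After these $d+k-1$ tests, the cells are the blocks.

Now perform $l$ rounds. In each round, take every cell that contains a defective and has more than one item, and split it as evenly as possible with one test. There are at most $d$ such cells in a round. Since each block has at most $2^l$ items, after $l$ rounds every defective is alone in its cell.

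The plan is nested and uses at most $(d+k-1)+ld$ tests, which matches~\eqref{eq:lower}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ssec:thm}

Let $1\le d\le n/2$. The block plan is optimal and its first test has size $x$, so $M(n,d)\le x$.

Suppose that $1\le m<x$. Then $2^l\ge x\ge2$, and
\[
2d\le2^ld\le2^l(d+k-1)<n-m<n.
\]
So the outcome $0$ is feasible for a test of size $m$, and Lemma~\ref{lem:N} applies to $(n-m,d)$ with the same $l$ and $k$ as for $(n,d)$. It follows that
\[
1+\phi(m;n,d)\ge1+N(n-m,d)=1+N(n,d).
\]
Thus $m$ is not optimal, and $M(n,d)=x$.

Finally, counting the defectives in a group is equivalent to counting its other items. Exchanging the two kinds of item turns a nested plan for $(n,d)$ into one for $(n,n-d)$ with the same first test and the same worst-case cost, and conversely. Hence $M(n,d)=M(n,n-d)$.\hfill$\blacksquare$

\section{Comparison with the Earlier Proof}
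\label{sec:comparison}

Besides the result of~\cite{AS85}, the proof in~\cite{WZC} uses three properties. Property [P1] is the strict increase of $N(n,d)$ for $0\le d\le n/2$, proved by an induction with parity cases. Property [P2] is concavity in $d$, proved by a second induction and a lemma on maxima of shifted concave sequences. Property [P3], deduced from [P2], says that the outcome $0$ is a worst outcome whenever it is at least as costly as the outcome $1$.

The block plan replaces all three. A reader who accepts Lemma~\ref{lem:N} on the authority of~\cite{AS85} needs only that plan and Section~\ref{ssec:thm}. The table serves to remove this remaining dependence.

The three properties also follow from our proof. Since~\eqref{eq:lower} is an equality, adding the row lengths gives
\[
N(n,d)=\sum_{i=1}^d\Big\lceil\log_2\frac n{2i-1}\Big\rceil,\qquad 0\le d\le n/2.
\]
The summands are positive, which is [P1]. They are also nonincreasing, which together with $N(n,d)=N(n,n-d)$ gives [P2]. Consequently $N(m,d_1)+N(n-m,d-d_1)$ is concave in $d_1$, which gives [P3].

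\section{Conclusion}

For quantitative group testing with known $d$, we have derived the optimal worst-case cost of nested plans and the smallest optimal first test from the definitions. The expression $jd+\lceil n/2^j\rceil-1$ bounds the size of the first $d$ rows of $T_n$. For $1\le d\le n/2$ and $j=l$, it equals both that size and the worst-case cost of the block plan, whose leftover block has size $M(n,d)$.

\appendices
\section{Justification of the Recursion}

For this paragraph, let $N$ be defined by~\eqref{eq:rec} and $N(n,0)=N(n,n)=0$. At any stage of a nested plan, let $\Phi=\sum_iN(n_i,d_i)$, where the $i$th cell has $n_i$ items and $d_i$ defectives. The defective set is determined exactly when every $d_i$ is $0$ or $n_i$, that is, when $\Phi=0$. By~\eqref{eq:rec}, every test within a cell has a feasible outcome that lowers $\Phi$ by at most one. If $\Phi>0$, a test of minimizing size in an unresolved cell lowers $\Phi$ by at least one under every outcome. Hence $\Phi$ is the optimal worst-case number of further tests. Applying this before and after the first test gives the meanings assigned to $N(n,d)$ and $1+\phi(m;n,d)$ in Section~\ref{sec:formulation}.

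\end{document}
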